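# The zeroth-order cost of one excited state energy in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational methods such as the Quantum EigenGame reach the $k$-th energy level of a Hamiltonian by first computing the $k-1$ levels before it. We determine how much a black-box method can save, in the worst case, by skipping them. Let $M$ be a real symmetric $p\times p$ matrix with $\|M\|\le1$, where $p$ is large, $\varepsilon\le10^{-3}$ and $k/\varepsilon\le p^{1/1000}$. We prove that estimating the $k$-th largest eigenvalue of $M$ to within $\varepsilon$ takes $\Theta(kp\log p/\sqrt\varepsilon)$ energy evaluations. This is the same order as estimating all of the first $k$. The lower bound holds for adaptive randomized algorithms that may evaluate any linear functional of $M$ exactly. It also gives the tight bound $\Theta(k\log p/\sqrt\varepsilon)$ for matrix-vector products. In the same range, we find the optimal cost of approximately counting the levels in an isolated band at the edge of the spectrum.

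## 1 Introduction

Computing energy levels is one of the main proposed uses of a quantum computer. In the variational approach [1], a device prepares trial states and reports their energies, and a classical optimizer chooses the next states. The optimizer receives one number per evaluation, so the task belongs to derivative-free optimization [2]. The number of evaluations is a basic cost even when noise is absent.

**This paper's focus: a single excited level.** Often only one excited level is wanted. Variational Quantum Deflation [3] still finds every preceding level first. So does the Quantum EigenGame of Quiroga, Han and Kyrillidis [4], which adapts the game of Gemp et al. [5] and assigns one player to each level. The iteration bounds in [4] grow like $((k-1)!)^2$ times a product of inverse squared gaps, and come with no lower bound.

Some methods avoid this hierarchy. Spectrum folding targets an energy window directly [1], and stochastic trace estimators count the levels beyond a threshold without computing them [6]. Since the answer is a single number, its size gives no reason for the cost to grow with $k$.

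**Motivation and our contributions.** We ask whether any zeroth-order method can reach the $k$-th level for substantially less than the price of $k$ ground states. Our results concern worst-case black-box Hamiltonians of norm at most one and large dimension $p$, with $\varepsilon\le10^{-3}$ and $k/\varepsilon\le p^{1/1000}$.

- *Cost of one level.* The $k$-th energy alone costs $\Theta(kp\log p/\sqrt\varepsilon)$ evaluations (Theorem 1). For $k\ge2$ this holds even if the level is isolated and its eigenstate is one of two known basis states.
- *Cost of counting levels.* Suppose that at most $k$ levels form a band of width $\varepsilon$ at the edge of the spectrum, separated from the rest by $\varepsilon$. Counting them with error less than $h$, for $1\le h\le k/2$, costs $\Theta((1+k/h^2)\,p\log p/\sqrt\varepsilon)$ evaluations (Theorem 2).
- *Proof technique.* An algorithm with this budget can find many of the hidden eigenvectors. We show that it still cannot tell how many there are, by simulating it in a game where that number affects only a few chi-distributed variables (Theorem 3).

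The lower bounds are our contribution. The matching upper bounds follow from known algorithms.

## 2 Background

**Notation.** Symmetric matrices have inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, Frobenius norm $\|\cdot\|_F$ and operator norm $\|\cdot\|$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_p$. As in [4], we work at the top of the spectrum, so the physical Hamiltonian is $-M$.

For a subspace $U$, we write $A|_U$ for the compression of $A$ to $U$ and $\det_UA$ for its determinant. The inverse of the compression, extended by zero on $U^\perp$, is $A_U^{-1}$. The Wishart law $\mathcal W(m,\Sigma)$ is the law of $XX^\top$, where $X$ has $m$ independent $\mathcal N(0,\Sigma)$ columns. The norm of a standard Gaussian vector in $\mathbb R^m$ is denoted by $\chi_m$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

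**Energy oracles and linear queries.** An *energy query* returns $\langle\psi|M|\psi\rangle$ for a chosen unit vector $\psi$. A *linear query* returns $\langle A,M\rangle$ for a chosen real symmetric $A$. Linear queries include mixed-state energies, finite differences and parameter-shift derivatives of energies. They also include the real and imaginary parts of the amplitudes $\langle\psi|M|\phi\rangle$ measured in [4].

Algorithms may be randomized and adaptive, and may use arbitrary measurable computations. All answers are exact. An algorithm solves a problem with $T$ queries if, on every admissible input, it makes at most $T$ queries and succeeds with probability at least $2/3$. Our lower bounds allow linear queries, while our upper bounds use only energy queries.

**Beyond the top level.** Block Krylov iteration estimates $\lambda_1,\dots,\lambda_k$ with $O(k\log p/\sqrt\varepsilon)$ matrix-vector products [7]. Simchowitz, El Alaoui and Recht [8] proved a matching lower bound in polynomially large dimension, for algorithms that must *output $k$ vectors*. Recent bounds for low-rank approximation [9] also concern a $k$-dimensional output.

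For a scalar output, the matrix-vector bounds we know treat $k$ and $\varepsilon$ separately. Braverman et al. [10] obtain the dependence $1/\sqrt\varepsilon$ for an extreme eigenvalue. Swartworth and Woodruff [11] show that distinguishing Wishart matrices of ranks $k$ and $k+2$ takes $\Omega(k)$ products. It is also remarked in [8] that their method extends to testing whether any planted signal is present.

For linear queries, Needell, Swartworth and Woodruff [12] study testing positive semidefiniteness, and Kacham and Woodruff [13] bound the number of adaptive rounds in low-rank recovery. Kerger [14] and Dorn et al. [15] give lower bounds for convex optimization from exact function values. We know of no earlier bound of order $k\log p/\sqrt\varepsilon$ for a single eigenvalue, even for matrix-vector products.

## 3 A lower bound for excited states

**What makes a level hard to locate?** To identify $\lambda_k$, an algorithm must know how many levels precede it. We hide this number in a spiked Wigner matrix, the ensemble used in [8].

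Let $W$ be the centered Gaussian symmetric matrix with $\langle A,W\rangle\sim\mathcal N(0,2\|A\|_F^2/p)$ for every symmetric $A$. Let $X\in\mathbb R^{p\times n}$ be an independent standard Gaussian matrix. For $\theta=1+\eta$, define

$$
M_n=\Big(W+\frac\theta pXX^\top\Big)^{\circ},\qquad A^\circ:=A-\frac{\operatorname{tr}A}{p}I. \tag{1}
$$

This matrix has $n$ eigenvalues at distance about $\eta^2$ above the rest of its spectrum (Lemma 11).

**Tracking what the algorithm knows.** Fix the algorithm's random seed. Since $M_n$ is traceless, we may remove the trace of each query. By Gram–Schmidt and padding, we may then assume that there are exactly $T$ queries $A_1,\dots,A_T$, all traceless and orthonormal. After multiplication by $\sqrt{p/2}$, the $t$-th answer is

$$
g_t+\beta\langle A_t,XX^\top\rangle,\qquad \beta=\theta/\sqrt{2p}. \tag{2}
$$

Here $g_t=\sqrt{p/2}\,\langle A_t,W\rangle$. By orthonormality, $g_t$ is standard Gaussian conditionally on $X$ and the earlier answers.

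For real numbers $y_1,y_2,\dots$, put

$$
Y_t=\sqrt{\frac2p}\sum_{s\le t}y_sA_s,\qquad B_t=\frac2p\sum_{s\le t}A_s^2,\qquad \Omega_t(a)=I-aY_t+a^2B_t, \tag{3}
$$

and write $\Omega_t=\Omega_t(\theta)$. This is an adaptive analogue of the Bethe Hessian [16]. When the $y_s$ are the answers, the columns of $X$ are initially close to independent Gaussians with posterior precision $\Omega_t$. That description breaks down when an eigenvalue of $\Omega_t$ approaches zero.

**Preparing the revealing game.** Before the description breaks down, we reveal one rank-one part of the hidden matrix $R=XX^\top$. For the offending eigenvector $v$, the part that stays hidden has quadratic form

$$
w^\top Rw-\frac{(w^\top Rv)^2}{v^\top Rv}.
$$

This Schur complement is also the EigenGame utility for $R$ with parent $v$. Taking it preserves the Wishart family, a fact used for matrix-vector lower bounds in [10].

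Set

$$
\Lambda=p^{1/100},\qquad N=\max\{1,T/p\}.
$$

The game has a *real* and an *ideal* version. Aborting means returning a special failure symbol.

> **Algorithm 1: the revealing game, with at most $J\le n/2$ reveals.**
>
> Set $t=0$ and $U_0=\mathbb R^p$. In the real game, draw $R_0\sim\mathcal W(n,I)$. For $j=0,\dots,J$, run phase $j$:
>
> 1. While $t<T$ and $\lambda_{\min}(\Omega_t|_{U_j})>1/\Lambda$:
>    - Increase $t$ by one, receive $A_t$, and draw $g_t\sim\mathcal N(0,1)$.
>    - *Real:* set $y_t=g_t+\beta\langle A_t,R_j\rangle$. *Ideal:* set $y_t=g_t$.
>    - Answer with $y_t+\beta\sum_{i=1}^jz_i^\top A_tz_i$.
>    - Abort if $|y_t|>\log p$ or $\sum_{s\le t}y_s^2>2Np$.
> 2. If $t=T$, return the algorithm's output. Otherwise, if $j=J$, abort.
> 3. Let $\omega$ be the smallest eigenvalue of $\Omega_t|_{U_j}$, with unit eigenvector $v$. Set $U_{j+1}=U_j\cap v^\perp$.
>    - *Real:* set $z_{j+1}=R_jv/\sqrt{v^\top R_jv}$, or zero if the denominator vanishes. Set $R_{j+1}=R_j-z_{j+1}z_{j+1}^\top$.
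>    - *Ideal:* set $z_{j+1}=\omega^{-1/2}\chi_{n-j}\,v+\xi$, with fresh independent $\chi_{n-j}$ and $\xi\sim\mathcal N(0,(\Omega_t)_{U_{j+1}}^{-1})$.

In the real game, $R_j+\sum_{i\le j}z_iz_i^\top=R_0$. Until it aborts, this game therefore gives exactly the answers (2). In the ideal game, $n$ appears only in the variables $\chi_{n-j}$.

**Theoretical guarantees.** The first two theorems assume

$$
0<\varepsilon\le10^{-3},\qquad k\ge1,\qquad k/\varepsilon\le p^{1/1000},\qquad p\ge p_0, \tag{4}
$$

where $p_0$ is an absolute constant. For $q$ qubits, $p=2^q$, so (4) allows any polynomial growth of $k$ and $1/\varepsilon$ in $q$ once $q$ is large.

**Theorem 1** (Cost of the $k$-th level). *Assume (4), and consider real symmetric $p\times p$ matrices with $\|M\|\le1$.*

*(a) Estimating $\lambda_k(M)$ to within $\varepsilon$ requires at least $c\,kp\log p/\sqrt\varepsilon$ linear queries.*

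*(b) For $k\ge2$, the bound holds even under the following promise: $\lambda_k(M)$ is simple, lies at least $2\varepsilon$ from every other eigenvalue, and has eigenvector $e_1$ or $e_2$. Under this promise, the bound also holds for outputting a unit vector whose squared overlap with that eigenvector exceeds $1/2$.*

*(c) All of $\lambda_1(M),\dots,\lambda_k(M)$ can be estimated to within $\varepsilon$ with $C\,kp\log p/\sqrt\varepsilon$ energy queries.*

**Theorem 2** (Cost of counting levels). *Assume (4), and let $1\le h\le k/2$ be an integer. Suppose that the spectrum of $M$ lies in $[-1,1-2\varepsilon]\cup[1-\varepsilon,1]$, and that the second interval contains $\nu\le k$ eigenvalues, counted with multiplicity. The number of queries needed to estimate $\nu$ with error less than $h$ is*

$$
\Theta\Big(\Big(1+\frac k{h^2}\Big)\frac{p\log p}{\sqrt\varepsilon}\Big),
$$

*both for energy queries and for linear queries.*

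Both lower bounds come from the next statement.

**Theorem 3** (The number of spikes is hidden). *There is an absolute constant $c_0>0$ such that the following holds for all large $p$. Let $p^{-1/500}\le\eta\le1/4$, and let $n\ge0$ and $d\ge1$ be integers with $n+d\le p^{1/500}$. Suppose that an algorithm makes at most $T$ linear queries, where*

$$
T\le p^{1+1/500}\qquad\text{and}\qquad T\le c_0\Big(1+\frac n{d^2}\Big)\frac{p\log p}{\eta}.
$$

*Then its output distributions on $M_n$ and $M_{n+d}$ are within total variation distance $1/5$.*

*Proof sketch of Theorem 3.* Within a phase, the log-likelihood ratio of the two games consists of a quartic polynomial in the hidden vectors and a log-determinant term. Lemma 6 shows that the first is small. Lemma 7 shows that the second is small, because $\log\det\Omega_t$ grows at an almost deterministic rate whatever the queries are. The two games are therefore close (Lemma 10).

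Each reveal raises the log-determinant by at least $\log\Lambda$. Comparison with a spike strength slightly below one then limits the number of reveals to $O(\eta N/\log p)$ (Lemmas 8 and 9). Finally, each reveal contributes only $O(d^2/n)$ to the relative entropy between $n$ and $n+d$ spikes. This last comparison is in the spirit of [11].

Appendices A–D prove Theorem 3. Appendices E and F deduce Theorems 1 and 2.

## 4 Consequences and discussion

**Hierarchical methods.** In the range (4), Theorem 1 shows that the $k$-th energy costs $\Theta(k)$ times as much as the first. The lower bound applies to the expectation values of $M$ used by the Quantum EigenGame, for every ansatz, penalty and optimizer. It counts evaluations over all devices, so it also bounds the total work of the parallel implementation proposed in [4].

**Other access models.** The result extends to matrix-vector products, and to Hamiltonians with polynomially many terms. For a real symmetric $q\times q$ matrix $M$, let $H_M=-\sum_{i,j}M_{ij}a_i^\dagger a_j$ be the associated Hamiltonian on $q$ fermionic modes.

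**Corollary 4.** *Consider matrices with $\|M\|\le1$.*

*(a) Under (4), estimating $\lambda_k(M)$ to within $\varepsilon$ takes $\Theta(k\log p/\sqrt\varepsilon)$ matrix-vector products.*

*(b) Let $q$ be large, $\varepsilon\le10^{-4}$ and $k/\varepsilon\le q^{1/1000}$. Suppose that $M$ is accessible only through exact energies of $H_M$ in arbitrary states. Then estimating the $k$-particle ground energy to within $\varepsilon$ requires $\Omega(kq\log q/\sqrt\varepsilon)$ evaluations.*

*Proof.* A matrix-vector product consists of $p$ linear queries. This gives the lower bound in (a), and the upper bound is in Appendix F.

For (b), the energy of any state is linear in $M$. The $k$-particle ground energy is $-s_k(M)$, where $s_k=\lambda_1+\dots+\lambda_k$. For $M'$ of dimension $q-1$ and norm at most one,

$$
s_k(M'\oplus(-1))-s_k(M'\oplus1)=\lambda_k(M')-1.
$$

Medians of a constant number of runs on these two inputs therefore estimate $\lambda_k(M')$ to within $2\varepsilon$. Apply Theorem 1(a). ∎

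**Scope.** The bounds do not apply to algorithms that read the terms of the Hamiltonian or access it coherently, as phase estimation does. In our hard instances, the hidden levels are nearly degenerate. This feature matters: when consecutive leading levels are well separated, single-vector Krylov methods need not pay the factor $\log p$ for each level [17]. We have not optimized the exponent in (4).

## 5 Conclusions

In the range (4), one excited energy is as expensive, up to a constant, as all the energies leading up to it. The obstacle is determining the index of a level. For an isolated band of at most $k$ levels, counting to within $\sqrt k$ costs as much as one ground energy, while counting exactly costs $k$ times as much.

**Future work.** The proof does not cover $k$ or $1/\varepsilon$ comparable to $p$. It also leaves open the optimal dependence on the individual gaps between the leading levels, and the additional cost of shot noise.

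## A Basic bounds and Gaussian identities

Appendices A–D use the assumptions of Theorem 3. In particular,

$$
n+d,\ N,\ 1/\eta\ \le\ \Lambda^{1/5}.
$$

We take $p$ sufficiently large throughout, and every $o(1)$ is uniform in the parameters and the algorithm. Statements about the games with $n$ spikes also hold with $n+d$ spikes and the same $J$.

The sum $\sum A^2$ over an orthonormal basis of the symmetric matrices does not depend on the basis. The standard basis shows that it equals $\frac{p+1}2I$. Hence

$$
\operatorname{tr}Y_t=0,\qquad\operatorname{tr}B_t\le2N,\qquad0\preceq B_t\preceq(1+1/p)I,\qquad\|B_t\|_F\le2\sqrt N. \tag{5}
$$

Call a time $t$ *tame* if $|y_s|\le\log p$ for all $s\le t$ and $\sum_{s\le t}y_s^2\le2Np$. In the ideal game, Gaussian and chi-squared tail bounds show that every time reached is tame with probability at least $1-1/p$.

For tame $t$, $0<a\le2$ and $0\le t-s\le\sqrt p$, orthonormality gives

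$$
\|\Omega_t(a)-I\|_F\le12\sqrt N,\qquad\|\Omega_t(a)-\Omega_s(a)\|_F\le C\log p\,\sqrt{\frac{t-s}p}. \tag{6}
$$

A tame step thus changes $\Omega_t$ by less than $1/(2\Lambda)$. Passing to a subspace cannot decrease the smallest eigenvalue. Therefore $\Omega_t|_{U_j}\succeq I/(2\Lambda)$ as long as the game has not aborted, and Algorithm 1 is well defined.

Suppose that $t$ is tame, $U$ has codimension at most $\Lambda$, and $\Omega_t(a)|_U\succeq I/(2\Lambda)$. Then $\Sigma=\Omega_t(a)_U^{-1}$ satisfies

$$
\|\Sigma\|\le2\Lambda,\qquad\|\Sigma-I\|_F\le24\Lambda\sqrt N+\sqrt\Lambda\le\Lambda^2. \tag{7}
$$

The first lemma is one step of the classical Bartlett decomposition.

**Lemma 5** (One reveal). *Let $R\sim\mathcal W(m,\Sigma)$ with $m\ge1$. Let $v$ be a unit vector with $\Sigma v=\omega^{-1}v$, where $\omega>0$, and put $\Sigma'=\Sigma-\omega^{-1}vv^\top$. Then $z=Rv/\sqrt{v^\top Rv}$ satisfies*

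$$
z=\omega^{-1/2}\chi_mv+\xi,\qquad\xi\sim\mathcal N(0,\Sigma'),\qquad R-zz^\top\sim\mathcal W(m-1,\Sigma'),
$$

*where $\chi_m$, $\xi$ and $R-zz^\top$ are independent.*

*Proof.* Write $R=XX^\top$ and $X=\omega^{-1/2}v\zeta^\top+X'$. Here $\zeta\sim\mathcal N(0,I_m)$ is independent of $X'$, whose columns are independent $\mathcal N(0,\Sigma')$. With $e=\zeta/\|\zeta\|$,

$$
z=Xe=\omega^{-1/2}\|\zeta\|v+X'e,\qquad R-zz^\top=X'(I-ee^\top)X'^\top.
$$

Condition on $\zeta$, and use the invariance of $X'$ under right multiplication by orthogonal matrices. ∎

**Lemma 6** (The quartic term). *Let $\Sigma\succeq0$ satisfy $\|\Sigma\|\le2\Lambda$ and $\|\Sigma-I\|_F\le\Lambda^2$, and let $R\sim\mathcal W(m,\Sigma)$. For a fixed traceless orthonormal family $(A_s)_{s\in\mathcal I}$, put*

$$
F=\sum_{s\in\mathcal I}\Big(\langle A_s,R\rangle^2-4\langle A_s^2,R\rangle+2m\Big).
$$

*Then $\mathbb E|F|\le Cm^2\Lambda^4\sqrt{|\mathcal I|}$.*

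*Proof.* The case $m=0$ is trivial. Otherwise, write $R=XX^\top$ and stack the columns of $X$ into $x\in\mathbb R^{pm}$. Boldface letters denote block-diagonal matrices with $m$ equal blocks. Thus $x\sim\mathcal N(0,\mathbf\Sigma)$, and $\mathbf E=\mathbf\Sigma-I$ has $\|\mathbf E\|_F\le\sqrt m\Lambda^2$.

Let $\mathcal T$ be the symmetrization of the four-tensor $\sum_s\mathbf A_s\otimes\mathbf A_s$. By orthonormality, $\|\mathcal T\|_F\le m\sqrt{|\mathcal I|}$. For a covariance matrix $D$, define the Wick polynomial

$$
\Phi_D(x)=\langle\mathcal T,\ x^{\otimes4}-6D\otimes xx^\top+3D\otimes D\rangle.
$$

Since $\operatorname{tr}\mathbf A_s=0$, every symmetric $D$ satisfies $\langle\mathcal T,I\otimes D\rangle=\frac23\sum_s\langle\mathbf A_s^2,D\rangle$. Hence $F=\Phi_I(x)$. Substituting $I=\mathbf\Sigma-\mathbf E$ gives

$$
F=\Phi_{\mathbf\Sigma}(x)+6\langle\mathcal T,\mathbf E\otimes(xx^\top-\mathbf\Sigma)\rangle+3\langle\mathcal T,\mathbf E\otimes\mathbf E\rangle.
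$$

A Wick polynomial of degree $l$ in a standard Gaussian vector, with symmetric kernel $\mathcal K$, has second moment $l!\,\|\mathcal K\|_F^2$ [18]. Write $x$ as $\mathbf\Sigma^{1/2}$ times a standard Gaussian vector. The three terms then have $L^2$ norms at most

$$
\sqrt{24}\,\|\Sigma\|^2\|\mathcal T\|_F,\qquad6\sqrt2\,\|\Sigma\|\,\|\mathbf E\|_F\|\mathcal T\|_F,\qquad3\|\mathbf E\|_F^2\|\mathcal T\|_F.
$$

Adding these bounds proves the claim. ∎

## B Determinant analysis

Consider the ideal game, and fix $a\in(0,2]$. Either let $V_s=\mathbb R^p$ for all $s$, or let $V_s$ be the subspace $U_j$ in use at query $s$. Call a time $t$ reached by the game *regular* if

$$
\Omega_{s-1}(a)|_{V_s}\succeq I/\Lambda\qquad\text{for all }1\le s\le t.
$$

**Lemma 7** (Growth of the determinant). *With probability at least $1-p^{-1/10}$, every time reached is tame, and every regular $t$ satisfies*

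$$
\Big|\sum_{s\le t}\log\frac{\det_{V_s}\Omega_s(a)}{\det_{V_s}\Omega_{s-1}(a)}-\frac{a^2t}p\Big|\le p^{-1/10}.
$$

*Proof.* For regular $s$, put $\Sigma_s=\Omega_{s-1}(a)_{V_s}^{-1}$ and $E_s=\Sigma_s-I$. These matrices, the query $A_s$, and the event that $s$ is regular are all determined before $y_s$ is drawn. Time $s-1$ is tame because query $s$ is made. Thus $\|\Sigma_s\|\le\Lambda$ and, by (7), $\|E_s\|_F\le\Lambda^2$.

*One step.* With $b=a\sqrt{2/p}$, the $s$-th summand equals $\log\det(I+Z)$, where

$$
Z=\Sigma_s^{1/2}(-by_sA_s+b^2A_s^2)\Sigma_s^{1/2}.
$$

If $s$ is tame, then $\|Z\|_F\le C\Lambda p^{-1/2}\log p$. Expand the summand as $\operatorname{tr}Z-\frac12\operatorname{tr}Z^2+O(\|Z\|_F^3)$. Since $A_s$ is traceless and has unit norm,

$$
\operatorname{tr}(\Sigma_sA_s)=\langle A_s,E_s\rangle,\qquad2\operatorname{tr}(\Sigma_sA_s^2)-\operatorname{tr}\big[(\Sigma_sA_s)^2\big]=1-\operatorname{tr}\big[(E_sA_s)^2\big].
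$$

The summand is therefore

$$
\frac{a^2}p-by_s\langle A_s,E_s\rangle-\frac{b^2}2(y_s^2-1)\operatorname{tr}\big[(\Sigma_sA_s)^2\big]-\frac{b^2}2\operatorname{tr}\big[(E_sA_s)^2\big]+O\Big(\frac{\Lambda^3\log^3p}{p^{3/2}}\Big). \tag{8}
$$

Over at most $Np$ steps, the remainders sum to $o(p^{-1/10})$.

*Short intervals.* Fix a regular $t$. Divide $\{1,\dots,t\}$ into at most $CN\sqrt p$ intervals of length at most $\sqrt p$, with $V_s$ constant on each. Let $\mathcal I$ be one interval, and let $E$ be the value of $E_s$ at its first index. By (6) and the identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$,

$$
\|E_s-E\|_F\le C\Lambda^2p^{-1/4}\log p\le\Lambda^3p^{-1/4}\qquad(s\in\mathcal I).
$$

Bessel's inequality gives $\sum_{s\in\mathcal I}\langle A_s,E\rangle^2\le\Lambda^4$. Cauchy–Schwarz on four-tensors gives

$$
\Big|\sum_{s\in\mathcal I}\operatorname{tr}\big[(EA_s)^2\big]\Big|\le\|E\|_F^2\,\Big\|\sum_{s\in\mathcal I}A_s\otimes A_s\Big\|_F\le\Lambda^4p^{1/4}.
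$$

Replacing $E$ by $E_s$ changes each inner product by at most $\Lambda^3p^{-1/4}$, and each trace by at most $2\Lambda^5p^{-1/4}$. Summing over the intervals, we obtain on every sample path

$$
\sum_{s\le t}\langle A_s,E_s\rangle^2\le CN\Lambda^6p^{1/2},\qquad\Big|\sum_{s\le t}\operatorname{tr}\big[(E_sA_s)^2\big]\Big|\le CN\Lambda^5p^{3/4}. \tag{9}
$$

*Summing the errors.* By (9), the fourth terms of (8) sum to $O(\Lambda^6p^{-1/4})=o(p^{-1/10})$.

The second and third terms, summed over regular times, form martingales. Their second moments are at most $C\Lambda^7p^{-1/2}$ and $C\Lambda^5/p$, respectively. The first bound uses (9), and the second uses $\operatorname{tr}[(\Sigma_sA_s)^2]\le\Lambda^2$. By Doob's inequality, the probability that either martingale ever exceeds $p^{-1/10}/4$ in absolute value is $O(p^{-0.23})$. Adding the probability of a time that is not tame proves the lemma. ∎

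## C Bounding the number of reveals

We first compare two spike strengths along the same sequence of queries.

**Lemma 8** (Changing the spike strength). *Let $t$ be tame, let $0<a<a'\le2$, and let $U$ have codimension $r$. Put $\rho=a'/a-1$ and $K=I-aa'B_t$. Suppose that $K\succeq\kappa I$ with $\kappa\ge0$, and that $P=\Omega_t(a)|_U$ and $\Omega_t(a')|_U$ are positive definite. Then*

$$
\log\frac{\det_U\Omega_t(a')}{\det_U\Omega_t(a)}\le\rho\Big[C(N+r)-\kappa\big(\|P^{-1}\|-2\big)\Big].
$$

*Proof.* Definition (3) gives

$$
\Omega_t(a')=(1+\rho)\Omega_t(a)-\rho K. \tag{10}
$$

By concavity of $\log\det$, the left side of the claim is at most $\rho\operatorname{tr}(I-P^{-1}K|_U)$. Put $Z=P^{-1}-2I+P$ and $D=I-K|_U=aa'B_t|_U$. Then

$$
\operatorname{tr}(I-P^{-1}K|_U)=\operatorname{tr}D+\operatorname{tr}(P-I)-\operatorname{tr}\big((P-I)D\big)-\operatorname{tr}(Z\,K|_U).
$$

By (5) and (6), the first and third terms are $O(N)$. For the second, subtract the trace over $U^\perp$ from the full trace to get

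$$
\operatorname{tr}(P-I)\le8N+12\sqrt{rN}.
$$

Finally, $Z\succeq0$ and $\operatorname{tr}Z\ge\|P^{-1}\|-2$. Hence $\operatorname{tr}(Z\,K|_U)\ge\kappa(\|P^{-1}\|-2)$. ∎

**Lemma 9** (Number of reveals). *There is an absolute constant $C_1$ such that, with probability $1-o(1)$, the ideal game does not abort in Step 1, and every phase $j$ that reaches Step 2 with $t<T$ satisfies*

$$
j+1\le C_1\eta N/\log p.
$$

*Proof.* Put $\mu=1-2\eta$ and $\mu'=\mu(1+1/\Lambda)$. Apply Lemma 7 to $\mu$ and $\mu'$ on the full space, and to $\theta$ on the subspaces of the game. We work on the event where all three conclusions hold.

*The weaker spike stays well conditioned.* We claim that, at every time reached,

$$
\Omega_t(\mu)\succeq\Lambda^{-1/2}I. \tag{11}
$$

Suppose that $t$ is the first violation. By (6), $\Omega_s(\mu)\succeq\frac12\Lambda^{-1/2}I$ for all $s\le t$. By (10) with $\rho=1/\Lambda$ and $K\preceq I$, also $\Omega_s(\mu')\succeq I/\Lambda$ for all $s\le t$. So $t$ is regular for both parameters.

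By (5), $I-\mu\mu'B_t\succeq\eta I$. Lemmas 7 and 8 now give

$$
-2p^{-1/10}\le\log\frac{\det\Omega_t(\mu')}{\det\Omega_t(\mu)}\le\frac{CN-\eta(\Lambda^{1/2}-2)}\Lambda\le-\frac12\Lambda^{-7/10}.
$$

The last step uses $N,1/\eta\le\Lambda^{1/5}$. Since $p^{-1/10}=\Lambda^{-10}$, this is a contradiction, and (11) holds.

*Each reveal raises the determinant.* Suppose that phase $j$ reaches Step 2 with $t<T$. Let $v$ be an eigenvector for the smallest eigenvalue of $\Omega_t|_{U_j}$. Put $U=U_j\cap v^\perp$, which has codimension $r=j+1$.

Each of the $r$ reductions of the subspace removes an eigenvalue in $(0,1/\Lambda]$. Each therefore raises the log-determinant by at least $\log\Lambda$. Every query time is regular for $\theta$, and $\Omega_0=I$, so Lemma 7 gives

$$
\log\det\nolimits_U\Omega_t(\theta)\ge r\log\Lambda+\theta^2t/p-p^{-1/10}. \tag{12}
$$

*An upper bound on the same determinant.* A positive definite matrix $A$ satisfies $\det_UA=\det A\cdot\det_{U^\perp}(A^{-1})$. By (11) and Lemma 7,

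$$
\log\det\nolimits_U\Omega_t(\mu)\le\frac r2\log\Lambda+\mu^2t/p+p^{-1/10}. \tag{13}
$$

We have $\mu\theta\le1-\eta$, so $I-\mu\theta B_t\succeq0$. Also $\theta/\mu-1\le6\eta$. Apply Lemma 8 with $a=\mu$, $a'=\theta$ and $\kappa=0$. Together with (12) and (13), it gives

$$
\frac r2\log\Lambda\le C\eta(N+r)+2p^{-1/10}.
$$

Since $r\ge1$ and $p$ is large, $C\eta r+2p^{-1/10}\le\frac r4\log\Lambda$. The lemma follows because $\log\Lambda=(\log p)/100$. ∎

## D Proof of the main indistinguishability theorem

**Lemma 10** (Real and ideal games). *The outputs of the real and ideal games are within total variation distance $o(1)$.*

*Proof.* For $0\le j\le J$, define a hybrid game $G_j$. It follows the ideal game until the start of phase $j$. If that phase is reached, at time $\sigma$, it draws $R_j\sim\mathcal W(n-j,(\Omega_\sigma)_{U_j}^{-1})$ and continues by the real rules. Thus $G_0$ is the real game. Let $G_{J+1}$ be the ideal game.

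Fix $j$, and condition on the history at the start of phase $j$. Put $m=n-j$ and $U=U_j$, and let $\tau$ be the time at which Step 1 ends. Write $R_j=XX^\top$, where $X$ now has $m$ columns in $U$. Consider two laws for $(y_{\sigma+1},\dots,y_\tau,X)$.

- Under $\mathsf P$, first draw the columns of $X$ independently from $\mathcal N(0,(\Omega_\sigma)_U^{-1})$. Then run Step 1 by the real rule.
- Under $\mathsf Q$, first run Step 1 by the ideal rule. If it does not abort, draw the columns of $X$ independently from $\mathcal N(0,(\Omega_\tau)_U^{-1})$. Otherwise set $X=0$.

Continuing from Step 2 by the real rules turns $\mathsf P$ into $G_j$. By Lemma 5, the same continuation turns $\mathsf Q$ into $G_{j+1}$. It is therefore enough to compare $\mathsf P$ and $\mathsf Q$.

Under both laws, the queries and $\tau$ are the same functions of the history and the $y_t$. On the event that Step 1 does not abort, $\ell=\log(d\mathsf P/d\mathsf Q)$ equals

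$$
\sum_{t=\sigma+1}^\tau\Big(\beta y_t\langle A_t,R_j\rangle-\frac{\beta^2}2\langle A_t,R_j\rangle^2\Big)+\frac12\langle\Omega_\tau-\Omega_\sigma,R_j\rangle-\frac m2\log\frac{\det_U\Omega_\tau}{\det_U\Omega_\sigma}.
$$

We have $\Omega_t-\Omega_{t-1}=-2\beta y_tA_t+4\beta^2A_t^2$, so the terms $y_t\langle A_t,R_j\rangle$ cancel. Let $F$ be as in Lemma 6, for the queries of this phase. Since $2\beta^2=\theta^2/p$,

$$
\ell=-\frac{\beta^2}2F-\frac m2\Big[\log\frac{\det_U\Omega_\tau}{\det_U\Omega_\sigma}-\frac{\theta^2(\tau-\sigma)}p\Big]. \tag{14}
$$

The inequality $(1-e^\ell)_+\le\min\{1,|\ell|\}$ gives

$$
d_{\rm TV}(\mathsf P,\mathsf Q)\le\mathsf Q(\text{abort in Step 1})+\mathbb E_{\mathsf Q}\big[\min\{1,|\ell|\};\ \text{no abort in Step 1}\big].
$$

Now average over the history. Under $\mathsf Q$, the history and the $y_t$ follow the ideal game. By Lemma 7, outside an event of probability $p^{-1/10}$, Step 1 does not abort and the bracket in (14) is at most $2p^{-1/10}$ in absolute value.

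Conditionally on the history and on values $y_t$ that cause no abort, the queries are fixed and $R_j$ is Wishart with a covariance satisfying (7). Lemma 6 then gives

$$
\beta^2\,\mathbb E_{\mathsf Q}\big[\,|F|\ \big|\ \text{history},y\,\big]\le Cm^2\Lambda^4\sqrt{N/p}\le p^{-1/10}.
$$

Hence $d_{\rm TV}(G_j,G_{j+1})\le C(n+1)p^{-1/10}$. Summing over $j$ gives $C(n+1)^2p^{-1/10}=o(1)$. ∎

*Proof of Theorem 3.* By convexity of total variation distance, it suffices to treat a fixed seed. Use

$$
J=\lfloor n/(100d^2)\rfloor
$$

for both $n$ and $n+d$ spikes. Then $1+n/d^2\le101(J+1)$. For large $p$, the assumption on $T$ implies

$$
C_1\eta N/\log p\le101\,C_1c_0(J+1).
$$

Choose $c_0<1/(101C_1)$. By Lemma 9, both ideal games abort with probability $o(1)$. By Lemma 10, so do both real games. A real game reproduces the algorithm's run unless it aborts. Thus the algorithm's output on each of $M_n$ and $M_{n+d}$ is within distance $o(1)$ of the output of the corresponding ideal game.

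It remains to compare the two ideal games. They apply the same randomized map to independent variables $(\chi_{n-j})_{j<J}$ and $(\chi_{n+d-j})_{j<J}$, respectively. If $J=0$, they coincide.

Otherwise, let $f=\log\Gamma$. Its second derivative is decreasing and satisfies $f''(x)\le1/x+1/x^2$. For $m\ge1$, the chi-squared densities give

$$
\mathrm{KL}(\chi_m\,\|\,\chi_{m+d})=f\Big(\frac{m+d}2\Big)-f\Big(\frac m2\Big)-\frac d2f'\Big(\frac m2\Big)\le\frac{d^2}8f''\Big(\frac m2\Big)\le\frac{3d^2}{4m}.
$$

Every $m=n-j$ that occurs is at least $n/2$. The total relative entropy is therefore at most $3Jd^2/(2n)\le3/200$. By Pinsker's inequality, the ideal games are within distance $1/10$. The original output distributions are within $1/10+o(1)\le1/5$. ∎

## E Spectrum of the hard instances

The location of the outliers of a spiked Wigner matrix is well known, and [8] gives a finite-dimensional version. We include a proof for our parameter range.

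**Lemma 11.** *Let $0\le n\le p^{1/500}$ and $p^{-1/500}\le\eta\le1/4$. With probability $1-o(1)$, the top $n$ eigenvalues of $M_n$ are within $p^{-1/4}$ of $\theta+1/\theta=2+\eta^2/\theta$, and all other eigenvalues have absolute value at most $2+p^{-1/4}$.*

*Proof.* We use two standard Gaussian bounds [19]. The singular values of an $m\times n$ standard Gaussian matrix with $m\ge n$ lie within $\sqrt n+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$. Also, $\Pr(\|W\|>2+x)\le2e^{-px^2/4}$.

Let $\Pi$ be the projector onto the range of $X$, and put $\widetilde M=W+\theta\Pi$. With probability $1-o(1)$, both $\|XX^\top/p-\Pi\|$ and the scalar shift in (1) are $O(p^{-1/3})$. It is thus enough to locate the eigenvalues of $\widetilde M$ to within $O(p^{-1/3})$. By interlacing, all but the top $n$ lie in $[-\|W\|,\|W\|]$. For the top $n$, assume $n\ge1$ and condition on $X$.

*Upper bound.* For unit vectors $u,u'$, the variance of $u^\top Wu-u'^\top Wu'$ is at most $4\|u-u'\|^2/p$. With $g\sim\mathcal N(0,I)$, the Sudakov–Fernique inequality gives

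$$
\begin{aligned}
\mathbb E\lambda_1(\widetilde M)&\le\mathbb E\max_{\|u\|=1}\Big(\frac2{\sqrt p}g^\top u+\theta\|\Pi u\|^2\Big)\\
&\le\max_{0\le x\le1}\big(2x+\theta(1-x^2)\big)+C\sqrt{n/p}\\
&=\theta+1/\theta+C\sqrt{n/p},
\end{aligned}
$$

where $x$ stands for $\|(I-\Pi)u\|$. Gaussian concentration then gives $\lambda_1(\widetilde M)\le\theta+1/\theta+p^{-1/3}$ with probability $1-o(1)$.

*Lower bound.* Run block Lanczos on $W$, starting from an orthonormal basis $Q_0$ of the range of $\Pi$. Define $Q_{i+1}$ by the polar decomposition

$$
\Big(I-\sum_{l\le i}Q_lQ_l^\top\Big)WQ_i=Q_{i+1}S_i,\qquad S_i\succeq0.
$$

Then $Q_{i+1}^\top WQ_i=S_i$, and $Q_l^\top WQ_i=0$ for $|l-i|\ge2$.

Conditionally on $WQ_0,\dots,WQ_{i-1}$, the compression of $W$ to the orthogonal complement of $Q_0,\dots,Q_{i-1}$ keeps its original Gaussian law. Hence $Q_i^\top WQ_i$ is distributed as an $n\times n$ corner of $W$. Likewise, $pS_i^2$ is the Gram matrix of a standard Gaussian matrix with $p-(i+1)n$ rows and $n$ columns.

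Take $L=1+\lceil\eta^{-1}\log p\rceil$. With probability $1-o(1)$,

$$
\|Q_i^\top WQ_i\|+\|S_i-I\|\le p^{-1/3}\qquad\text{for all }i<L.
$$

Let $w_i=\theta^{-i}$ for $0\le i<L$. Then $1\le\|w\|^2\le(1-\theta^{-2})^{-1}$ and $w_{L-1}^2\le1/p$. For every unit vector $e\in\mathbb R^n$, the Rayleigh quotient of $\widetilde M$ at $\sum_{i<L}w_iQ_ie$ is at least

$$
\frac{\theta+\frac2\theta(\|w\|^2-w_{L-1}^2)}{\|w\|^2}-3p^{-1/3}\ge\theta+\frac1\theta-\frac2p-3p^{-1/3}.
$$

These vectors span an $n$-dimensional space, so the Courant–Fischer theorem gives the same lower bound for $\lambda_n(\widetilde M)$. ∎

## F Proof of the main query complexity theorems

**Lower bounds.** Choose $\eta>0$ with $\eta^2/(1+\eta)=30\varepsilon$. Then $\eta\le1/4$ and $\sqrt\varepsilon\le\eta\le7\sqrt\varepsilon$. Under (4), all spike counts and query budgets below meet the polynomial size conditions of Theorem 3, in dimension $p$ or $p-2$.

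By Lemma 11, with probability $1-o(1)$, the matrix $M_n/3$ has $n$ eigenvalues within $\varepsilon/10$ of $\frac23+10\varepsilon$. Its other eigenvalues have absolute value at most $\frac23+\varepsilon/10$. In particular, its norm is at most one.

For each problem we give two input distributions. With probability $1-o(1)$ their inputs are admissible, and their correct outputs lie in two fixed disjoint sets. A successful algorithm then has output distributions at distance at least $1/3-o(1)$, so it must exceed the budget of Theorem 3. In each case, a linear query to the input can be simulated by one linear query to $M_n$.

*Theorem 1(a).* Use $M_{k-1}/3$ and $M_k/3$. Their $k$-th eigenvalues are at most $\frac23+\varepsilon$ and at least $\frac23+9\varepsilon$, respectively. Theorem 3 with $n=k-1$ and $d=1$ gives the bound $c_0kp\log p/\eta$.

*Theorem 1(b).* Take $M_n$ in dimension $p-2$, and use

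$$
\operatorname{diag}\big(\tfrac23+7\varepsilon,\ \tfrac23+3\varepsilon\big)\oplus M_n/3,\qquad n\in\{k-2,\,k-1\}.
$$

For $n=k-1$, the $k$-th eigenpair is $(\frac23+7\varepsilon,e_1)$. For $n=k-2$, it is $(\frac23+3\varepsilon,e_2)$. Both inputs satisfy the promise. No number is within $\varepsilon$ of both eigenvalues, and no unit vector has squared overlap above $1/2$ with both eigenvectors. Apply Theorem 3 with $n=k-2$ and $d=1$, noting that $k-1\ge k/2$.

*Theorem 2.* Use $M_n/3+(\frac13-\frac{21}2\varepsilon)I$ with $n\in\{k-2h,\,k\}$. The spectral promise holds with $\nu=n$. Apply Theorem 3 with $n=k-2h$ and $d=2h$, noting that

$$
1+\frac{k-2h}{4h^2}\ge\frac14\Big(1+\frac k{h^2}\Big).
$$

**Upper bounds.** The identity

$$
4e_i^\top Mv=(v+e_i)^\top M(v+e_i)-(v-e_i)^\top M(v-e_i)
$$

computes $Mv$ from at most $2p$ energy queries, after rescaling the nonzero query vectors. It is therefore enough to count matrix-vector products.

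*Theorem 1(c).* We use the following guarantee of [7]. Let $A$ be a $p\times p$ matrix with singular values $\sigma_i$. With $O(k\log p/\sqrt\delta)$ products and probability at least $99/100$, block Krylov iteration returns orthonormal vectors $u_1,\dots,u_k$ such that

$$
|u_i^\top AA^\top u_i-\sigma_i^2|\le\delta\sigma_{k+1}^2\qquad(i\le k).
$$

Take $A=M+2I$, so that $\sigma_i=\lambda_i(M)+2\in[1,3]$, and take $\delta=\varepsilon/9$. Then $\|Au_i\|-2$ is within $\varepsilon$ of $\lambda_i(M)$ for every $i\le k$.

*Theorem 2.* We use a filtered trace estimator, as in [6]. By the rectangle approximation in [20], for $x_0\in[0,1]$ and $w,\delta\in(0,1/2)$ there is an even polynomial $\varphi$ of degree $O(w^{-1}\log(1/\delta))$ such that

$$
|\varphi(x)-1|\le\delta\ \text{ for }|x|\le x_0-w,\qquad|\varphi(x)|\le\delta\ \text{ for }x_0+w\le|x|\le1.
$$

Take $x_0-w=\sqrt{\varepsilon/2}$, $x_0+w=\sqrt\varepsilon$ and $\delta=p^{-2}$. Then $f(\lambda)=\varphi(\sqrt{(1-\lambda)/2})$ is a polynomial of degree $O(\log p/\sqrt\varepsilon)$, and

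$$
|\operatorname{tr}f(M)-\nu|\le1/p,\qquad\|f(M)\|_F^2\le2k.
$$

Average $g^\top f(M)g$ over $\lceil48k/h^2\rceil$ independent standard Gaussian vectors $g$. The average has mean $\operatorname{tr}f(M)$ and variance at most $h^2/12$. By Chebyshev's inequality, its distance from $\nu$ is at most $h/2+1/p<h$ with probability at least $2/3$. This uses $O((1+k/h^2)\log p/\sqrt\varepsilon)$ products, which completes the proofs of Theorems 1 and 2. ∎
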